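# Model selection via testing: a short proof of the risk bounds for T-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

T-estimators select a point from a countable union of discrete models by means of pairwise robust tests. We give a short, self-contained proof of Birgé's general theorem on their existence and risk, under the original assumptions and with the original constants. The models are merged into one measure whose mass on a ball of radius $r$ grows at most like $\exp(cr^2)$. One explicit integral then bounds an exponential moment of the criterion that defines the estimator. The three risk bounds of the theorem follow from a single pointwise inequality, used with three values of its parameter.

*AMS subject classifications.* Primary 62F35; secondary 62G05.

*Key words and phrases.* T-estimators, robust tests, model selection, metric dimension, exponential moments.

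## 1 Introduction

### 1.1 Some motivations

The central result of Birgé (2003), later published as Birgé (2006), is its Theorem 5. It states that an estimator built from penalized robust tests achieves, up to explicit constants, the best balance between approximation error and penalty over a countable family of models. The results of that paper on adaptation, density estimation and aggregation rest on it. All our references and comparisons are to the 2003 text.

The original proof, in Sections 6.4 and 8.2 there, involves the following steps.

i) The models are ordered by penalty and made disjoint.

ii) For each model, two cases are distinguished by comparing the deviation level with the scale of the model. The second case is split again.

iii) The model is cut into shells whose squared radii have ratio $91/80$, and the resulting series is evaluated numerically.

iv) The deviation bound is integrated, using Stirling's formula and an inequality of Johnstone for the incomplete Gamma function.

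v) The resulting remainder function $\zeta_q(x)$ is shown to be monotone in $x$ and is then studied as a function of $q$.

We show that all five steps can be dispensed with, at no cost in the conclusion.

### 1.2 About the proof

The case distinction arises when one sums over distances within each model and only afterwards over the models. We sum over the models first. Give each point $u$, with penalty $\eta^2(u)$, the mass $\exp[-a\eta^2(u)]$. The logarithm of the number of points of a model in a ball is bounded by a term depending on the radius plus a term depending on the model. The masses absorb the second term, which leaves one measure and one bound on the mass of balls.

Next, the criterion minimized by a T-estimator is a supremum over the points that beat a given one. Its exponential is therefore at most a sum, whose expectation is bounded by a Gaussian integral against our measure. Since an exponential dominates every power, no tail probability has to be integrated.

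### 1.3 Some remarks on earlier work

Estimation from tests between balls goes back to Le Cam (1973) and Birgé (1983), and the summability condition on the penalties to Barron and Cover (1991). The closest work to ours is Birgé (2003) itself. From it we keep the deterministic inequality (2.1), the existence argument based on it, and the principle of adding up the errors of the tests. That paper also points out the Bayesian reading of the penalties.

Recent expositions, such as Polyanskiy and Wu (2025, Section 32.2) and Compton et al. (2026, Appendix C), treat a single model and use dyadic shells. Baraud (2011) and Baraud and Romon (2026) obtain related bounds for other procedures, under assumptions on test statistics rather than on error probabilities alone. We know of no earlier simplification of the proof of the full theorem.

Our tools are classical. Exponential inequalities for prior-weighted sums are standard in minimum complexity estimation; see Zhang (2006). Golubev and Spokoiny (2009) derive risk bounds for minimum contrast estimators from exponential moments of a supremum. Writing a radial sum as an integral of masses of balls is the usual layer-cake formula. Our contribution is to combine these devices so that they give Birgé's theorem directly, constants included.

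### 1.4 About the organization of this note

Section 2 recalls the definition of the estimators. Section 3 states the theorem, and Section 3.3 contains its entire proof, which uses no outside result. Section 4 obtains three companion results in the same way.

## 2 The framework and the estimators

The distribution of the observation $\boldsymbol X$ is indexed by an unknown point $s$ of a metric space $(M,d)$. We write $\mathbb P_s$ and $\mathbb E_s$ for the corresponding probability and expectation, $\mathcal B(t,r)$ for the open ball of center $t$ and radius $r$, and $d(s,A)=\inf_{t\in A}d(s,t)$.

Let $S\subset M$ be countable. For distinct $t,u\in S$ we are given a measurable test $\psi(t,u,\boldsymbol X)=1-\psi(u,t,\boldsymbol X)\in\{0,1\}$, which equals $1$ when $u$ is preferred to $t$. With the convention $\sup\emptyset=0$, set

$$\mathcal R_t=\{u\in S\setminus\{t\}\mid\psi(t,u,\boldsymbol X)=1\},\qquad \mathcal D_{\boldsymbol X}(t)=\sup_{u\in\mathcal R_t}d(t,u).$$

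Each $\mathcal D_{\boldsymbol X}(t)$ is measurable because $S$ is countable. If $t\ne u$, then $u\in\mathcal R_t$ or $t\in\mathcal R_u$. Hence

$$d(t,u)\le\mathcal D_{\boldsymbol X}(t)\vee\mathcal D_{\boldsymbol X}(u)\quad\text{for all }t,u\in S.\tag{2.1}$$

**Definition 1** *For $\varepsilon\ge0$, a $T_\varepsilon$-estimator is a measurable $S$-valued map $\hat s=\hat s(\boldsymbol X)$ such that, almost surely, $\mathcal D_{\boldsymbol X}(\hat s)\le\inf_{t\in S}\mathcal D_{\boldsymbol X}(t)+\varepsilon<+\infty$.*

## 3 T-estimators based on several models

### 3.1 The assumptions

Let $S=\bigcup_{m\in\mathcal M}S_m$ be a finite or countable union of nonempty models, which may overlap. The first assumption limits their size and their number.

**Assumption 1** *There are numbers $B'>0$, $\eta_m>0$, $D_m\ge1/2$ and $a>0$ such that, for all $m\in\mathcal M$, $t\in S$ and $r>0$,*

$$|S_m\cap\mathcal B(t,r)|\le B'\exp\left[D_m[(r/\eta_m)\vee2]^2\right],\qquad a\eta_m^2\ge21D_m/5,\tag{3.1}$$

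*and*

$$\Sigma=\sum_{m\in\mathcal M}\exp\left[-a\eta_m^2/21\right]<+\infty.\tag{3.2}$$

The second concerns the errors of the tests. It involves the function

$$\eta(t)=\inf\{\eta_m\mid m\in\mathcal M,\ t\in S_m\},\qquad t\in S.$$

**Assumption 2** *There are $B>0$ and $\kappa\ge4$ such that, for all $s\in M$ and all distinct $t,u\in S$ with $d(t,u)\ge\kappa d(s,t)$,*

$$\mathbb P_s[\psi(t,u,\boldsymbol X)=1]\le B\exp\left[-a\left(d^2(t,u)-\eta^2(t)+\eta^2(u)\right)\right].\tag{3.3}$$

These correspond to Assumption 3 (with $\delta=\kappa d$), Assumption 4 and conditions (6.3), (6.5) and (6.6) of Birgé (2003).

### 3.2 The risk bounds

For $q\ge1$, let $c=1/2$ if $q\le2\pi e$ and $c=0.612$ otherwise, and define

$$\zeta_q(x)=\sqrt{\frac{\pi eq}{2}}\left[\frac{q}{2ex}\right]^{q/2}\ \text{ for }0<x<cq,\qquad\zeta_q(x)=\frac q2e^{-x}\ \text{ for }x\ge cq.$$

**Theorem 1** (Birgé, 2003, Theorem 5) *Suppose that Assumptions 1 and 2 hold and let $s\in M$. Then $\mathbb P_s$-a.s. $\mathcal D_{\boldsymbol X}$ is finite at every point of $S$. A $T_\varepsilon$-estimator exists for each $\varepsilon>0$, and for $\varepsilon=0$ when $\mathcal M$ is finite. If $0\le\varepsilon\le0.48a^{-1/2}$, every $T_\varepsilon$-estimator $\hat s$ satisfies, for all $q\ge1$,*

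$$\mathbb E_s[d^q(s,\hat s)]\le\left[\kappa+\frac43\right]^q\inf_{m\in\mathcal M}\{d(s,S_m)\vee\eta_m\}^q+\frac{BB'\Sigma}{7}\sqrt{\frac{\pi eq}{2}}\left[\frac{4q}{3e}\right]^{q/2}a^{-q/2}\tag{3.4}$$

*and*

$$\mathbb E_s[d^q(s,\hat s)]\le\left[\kappa+\frac43\right]^q\inf_{m\in\mathcal M}\left\{[d(s,S_m)\vee\eta_m]^q\left[1+\frac{BB'\Sigma}{7}\zeta_q\left(\frac{2\kappa^2a\eta_m^2}{3}\right)\right]\right\}.\tag{3.5}$$

*For $1\le q\le70$ it also satisfies*

$$\mathbb E_s[d^q(s,\hat s)]\le\left[1+\frac{BB'\Sigma}{10^8}\right]\left[\kappa+\frac43\right]^q\inf_{m\in\mathcal M}\{d(s,S_m)\vee\eta_m\}^q.\tag{3.6}$$

### 3.3 Proof of Theorem 1

Multiplying $d$, $\varepsilon$ and all the $\eta_m$ by $\sqrt a$, we may assume that $a=1$. We write $K=BB'\Sigma$ and $\mathcal D=\mathcal D_{\boldsymbol X}$. Since $D_m\ge1/2$, (3.1) gives $\eta_m^2\ge2.1$ for all $m$, hence $\eta^2(t)\ge2.1$ for all $t$.

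#### 3.3.1 A preliminary result

**Proposition 1** *If $t\in S$ and $y\ge[\kappa d(s,t)]\vee[4\eta(t)]$, then*

$$\mathbb E_s\left[e^{2\mathcal D^2(t)/3}\,\mathbb 1_{\mathcal D(t)>y}\right]\le K/6.$$

*Proof:* Let $\mu$ be the measure carried by $S$ with masses

$$\mu(\{u\})=e^{-\eta^2(u)}\le\sum_{m\in\mathcal M}e^{-\eta_m^2}\,\mathbb 1_{S_m}(u).$$

The exponent in (3.1) is at most $(5r^2/21)\vee(20\eta_m^2/21)$. For $r\ge y$ both numbers are at least $2$, so their maximum is at most their sum minus $2$. Therefore

$$\mu(\mathcal B(t,r))\le B'\sum_{m\in\mathcal M}\exp\left[-\eta_m^2+\frac{20\eta_m^2}{21}+\frac{5r^2}{21}-2\right]=B'\Sigma\,e^{5r^2/21-2}\quad\text{for }r\ge y.\tag{3.7}$$

Let $U=\{u\in S\mid d(t,u)>y\}$. Bounding a supremum by a sum, we get

$$e^{2\mathcal D^2(t)/3}\,\mathbb 1_{\mathcal D(t)>y}\le\sum_{u\in U}e^{2d^2(t,u)/3}\,\psi(t,u,\boldsymbol X).$$

For each $u\in U$, the bound (3.3) applies and $e^{-d^2(t,u)/3}=\int_y^\infty(2r/3)e^{-r^2/3}\,\mathbb 1_{d(t,u)<r}\,dr$. Tonelli's theorem and (3.7) then give

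$$\begin{aligned}
\mathbb E_s\left[e^{2\mathcal D^2(t)/3}\,\mathbb 1_{\mathcal D(t)>y}\right]&\le Be^{\eta^2(t)}\sum_{u\in U}e^{-d^2(t,u)/3}\mu(\{u\})\\
&\le Be^{\eta^2(t)}\int_y^\infty\frac{2r}{3}e^{-r^2/3}\mu(\mathcal B(t,r))\,dr\\
&\le Ke^{\eta^2(t)-2}\int_y^\infty\frac{2r}{3}e^{-2r^2/21}\,dr\;=\;\frac{7K}{2}\,e^{\eta^2(t)-2-2y^2/21}.
\end{aligned}$$

The result follows because $y^2\ge16\eta^2(t)$ implies

$$e^{\eta^2(t)-2-2y^2/21}\le e^{-2-11\eta^2(t)/21}\le e^{-3.1}<1/21.\qquad\square\tag{3.8}$$

#### 3.3.2 Existence of the estimators

By Proposition 1, each $\mathcal D(t)$ is a.s. finite. Since $S$ is countable, this holds for all $t$ simultaneously. The set $\{u\in S\mid\mathcal D(u)\le\inf_S\mathcal D+\varepsilon\}$ is then nonempty for $\varepsilon>0$. If $\mathcal M$ is finite, it is nonempty for $\varepsilon=0$ too. Indeed, for a fixed $t$, the points $u$ with $\mathcal D(u)\le\mathcal D(t)$ lie within distance $\mathcal D(t)$ of $t$ by (2.1), so there are finitely many of them by (3.1). Taking the first element of the set in a fixed enumeration of $S$ gives a measurable $\hat s$.

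#### 3.3.3 Bounding the risk

Fix $m\in\mathcal M$ and $t\in S_m$, and set

$$\rho=d(s,t)\vee\eta_m,\qquad y=\kappa\rho,\qquad Z=1\vee\left(\mathcal D(t)/y\right)^2.$$

By (2.1), $d(t,\hat s)\le\mathcal D(t)+\varepsilon$. Moreover $\varepsilon\le0.48<\sqrt{2.1}/3\le\rho/3$. Hence

$$d(s,\hat s)\le\mathcal D(t)+4\rho/3\le(\kappa+4/3)\,\rho\sqrt Z.$$

For $x>0$, let $\phi_q(x)=\sup_{z\ge1}(z^{q/2}-1)e^{-xz}$, so that $Z^{q/2}\le1+\phi_q(x)e^{xZ}\,\mathbb 1_{\mathcal D(t)>y}$. If $x\le2y^2/3$, then $xZ\le2\mathcal D^2(t)/3$ on the event $\{\mathcal D(t)>y\}$. Proposition 1 therefore yields

$$\mathbb E_s[d^q(s,\hat s)]\le\left[\kappa+\frac43\right]^q\rho^q\left[1+\frac K6\phi_q(x)\right]\quad\text{for }0<x\le\frac{2\kappa^2\rho^2}{3}.\tag{3.9}$$

The function $\phi_q$ satisfies

$$\phi_q(x)\le\left[\frac{q}{2ex}\right]^{q/2}\ \text{ for all }x>0,\qquad\phi_q(x)\le\frac{q}{2x}e^{-x}\ \text{ for }x\ge\frac q2.\tag{3.10}$$

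The first bound is the maximum of $z^{q/2}e^{-xz}$ over $z>0$. For the second, the concavity of $w\mapsto w^{q/(2x)}$ gives $z^{q/2}-1\le\frac{q}{2x}(z^x-1)\le\frac{q}{2x}e^{x(z-1)}$.

It remains to choose $x$ in (3.9). Note that $\sqrt{\pi eq/2}>2$ and $2\kappa^2\eta_m^2/3\ge22.4$.

i) Take $x=2\kappa^2\rho^2/3$. Since $\kappa+4/3\le4\kappa/3$, (3.10) gives $(\kappa+4/3)^q\rho^q\phi_q(x)\le[4q/(3e)]^{q/2}$. Also $K/6\le(K/7)\sqrt{\pi eq/2}$.

ii) Take $x=2\kappa^2\eta_m^2/3$. Then $\phi_q(x)\le\zeta_q(x)/2$. This follows from the first bound in (3.10) if $x<cq$, and from the second if $x\ge cq\ge q/2$. Hence $(K/6)\phi_q(x)\le(K/7)\zeta_q(x)$.

iii) Take $x=22.4$ and $q\le70$. Then $\phi_q(x)\le\phi_{70}(x)\le[25/(16e)]^{35}<0.6^{35}<6\times10^{-8}$.

Taking the infimum over $t\in S_m$ and $m\in\mathcal M$ in the three resulting bounds gives (3.4), (3.5) and (3.6) respectively. $\square$

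## 4 Some further consequences

This section is not needed for Theorem 1. We keep the normalization $a=1$ and the notation of Section 3.3.

### 4.1 A deviation inequality

For $t$ and $y$ as in Proposition 1, the same computation without the exponential weight gives, by (3.7) and (3.8),

$$\mathbb P_s[\mathcal D(t)>y]\le Be^{\eta^2(t)}\int_y^\infty2re^{-r^2}\mu(\mathcal B(t,r))\,dr\le\frac{21K}{16}e^{\eta^2(t)-2-16y^2/21}\le\frac K{16}e^{-2y^2/3}.$$

This is inequality (6.15) of Birgé (2003) for $\delta=\kappa d$, with $1/16$ in place of $1/7$.

### 4.2 Minimum contrast estimators

Let $\gamma(t,\boldsymbol X)$, $t\in S$, be random variables, and now let $\psi(t,u,\boldsymbol X)$ be the indicator of $\{\gamma(u,\boldsymbol X)\le\gamma(t,\boldsymbol X)\}$. The next statement contains Theorem 6 of Birgé (2003).

**Corollary 1** *Suppose that Assumptions 1 and 2 hold for these indicators and that, for some $\kappa'>0$ and all distinct $t,u\in S$,*

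$$\mathbb P_s[\psi(t,u,\boldsymbol X)=1]\le B\exp\left[\kappa'd^2(s,t)+\eta^2(t)-\eta^2(u)\right].$$

*Then $\gamma(\cdot,\boldsymbol X)$ attains its infimum on $S$, $\mathbb P_s$-a.s., and every measurable minimizer satisfies (3.4), (3.5) and (3.6).*

*Proof:* The proof of Proposition 1 does not use the relation $\psi(t,u,\boldsymbol X)=1-\psi(u,t,\boldsymbol X)$, so the proposition still applies. Fix $t\in S$. By (3.7), for every positive integer $r$,

$$\mathbb E_s\left[|\mathcal R_t\cap\mathcal B(t,r)|\right]\le Be^{\kappa'd^2(s,t)+\eta^2(t)}\mu(\mathcal B(t,r))<+\infty.$$

Since $\mathcal D(t)<+\infty$ a.s., the set $\mathcal R_t$ is a.s. finite. A minimizer of $\gamma$ over $\mathcal R_t\cup\{t\}$ is a minimizer over $S$.

Any minimizer $\hat s$ belongs to $\mathcal R_t\cup\{t\}$ for every $t$, so $d(t,\hat s)\le\mathcal D(t)$. This is all that Section 3.3.3 requires of $\hat s$. $\square$

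### 4.3 The case of a single model

Suppose there is one model $S$, with parameters $\eta$ and $D\ge1/2$, so that the penalties in (3.3) cancel. The condition $\eta^2\ge21D/5$ can then be weakened to $\eta^2\ge3D/2$.

Take for $\mu$ the counting measure on $S$. For $r\ge y\ge[\kappa d(s,t)]\vee[4\eta]$ we have $\mu(\mathcal B(t,r))\le B'e^{2r^2/3}$ and $y^2\ge12$. The computation in Proposition 1 becomes

$$\mathbb E_s\left[e^{\mathcal D^2(t)/6}\,\mathbb 1_{\mathcal D(t)>y}\right]\le BB'\int_y^\infty\frac{5r}{3}e^{-5r^2/6+2r^2/3}\,dr=5BB'e^{-y^2/6}<BB'.$$

As before, $T_0$-estimators exist. With $\rho=d(s,t)\vee\eta$, they satisfy

$$\mathbb E_s[d^q(s,\hat s)]\le(1+\kappa)^q\rho^q\left[1+BB'\phi_q(x)\right]\quad\text{for }0<x\le\kappa^2\rho^2/6.$$

By (3.10), the choices $x=\kappa^2\rho^2/6$ and $x=\kappa^2\eta^2/6\ge2$ give the two bounds of Theorem 2 in Birgé (2003), with leading factor $(1+\kappa)^q$. This is also the factor that the proof given there yields, although the statement displays $1+\kappa^q$.
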